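# Zero-Error Coding over Binary Finite-State Erasure Channels: Whether Feedback Helps Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zero-error feedback capacity of a finite-state erasure channel is $1-\tau$, where $\tau$ is the largest fraction of erasures on a cycle of the state graph. We ask when this rate can be reached without feedback. For every fixed prime-power alphabet size, including two, we show that no algorithm answers this question, even for aperiodic graphs with $\tau=1/2$. Consequently, no algorithm decides whether all scalar plants of topological entropy below $1/2$ can be estimated with bounded error over a given such channel. We then treat finite-state additive noise channels. For every fixed alphabet size, it is undecidable whether the zero-error capacity equals one minus the topological entropy of the channel, even when the noise is specified by a list of allowed windows.

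## I. Introduction

A remote estimator in a safety-critical system must keep its error bounded for every admissible behaviour of the communication link. The quantity that governs this task is Shannon's zero-error capacity $C_0$ [2], as shown for memoryless channels in [3], [4]. Saberi, Farokhi and Nair [1] extended this characterization to channels with memory, and studied two models in which a finite graph generates the noise. For erasures they proved $C_0\le 1-\tau$, where $\tau$ is the maximal erasure ratio of a cycle. For additive noise they proved $C_0\le 1-h_{ch}$, where $h_{ch}$ is the topological entropy of the graph.

Both bounds are easy to evaluate, since one is a maximum cycle mean [6] and the other comes from a Perron eigenvalue. They are also the zero-error capacities with feedback, in the additive case provided that capacity is positive [1], [5]. The erasure bound is approached as the alphabet grows, and it is attained for sliding-window erasures when a suitable maximum distance separable code exists [1]. This suggests looking for a condition on the graph that tells, for a given alphabet, whether the bound is attained. Such a condition would identify the links on which a return channel is unnecessary.

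Several algorithmic obstructions are known for other capacity problems. Elkouss and Pérez-García [7] showed that the ordinary capacity of a finite-state channel cannot be approximated, using inputs that steer a probabilistic automaton. Majumdar [8] considers thresholds for the ordinary feedback capacity. The results of [9], [10] on zero-error capacity and remote estimation concern memoryless channels described by computable real probabilities. The undecidability of network coding [11] concerns exact solutions over an unspecified alphabet. None of these covers the models of [1], in which the description is a finite graph, the alphabet is fixed, and the input has no influence on the state.

### A. Our contribution

We show that no algorithmically checkable condition exists. For each prime power $q$, it is undecidable whether a $q$-ary finite-state erasure channel has $C_0=1-\tau$ (Theorem 1). For each $q\ge2$, it is undecidable whether a $q$-ary finite-state additive noise channel has $C_0=1-h_{ch}$ (Theorem 2).

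The proof associates a channel with a grammar over a one-letter alphabet, whose emptiness problem is undecidable by a theorem of Jeż and Okhotin [12]. If the grammar generates nothing, we build a convolutional code of rate $1/2$ whose coefficients record what each variable of the grammar derives. If it generates a word, we show that all codes, linear or not, lose a positive rate. For this we follow the derivation of the word inside the linear programming bound of Delsarte and Lovász [14], [15].

The results concern exact equality. We do not claim that $C_0$ cannot be approximated, or that estimation is undecidable for a single given plant.

### B. Paper organization

Section II recalls the channel models and the grammars. Sections III and IV treat erasure and additive noise channels, respectively, and Section V concludes. The main proofs are in the appendices.

### C. Notation

Logarithms are in base $q$, the input alphabet size. A *factor* of a word is a block of consecutive symbols, and $\mathcal T^*$ is the set of concatenations of words from $\mathcal T$. We identify a binary word with the set of positions of its ones. The unit vectors of $\mathbb F_q^3$ are $e_1,e_2,e_3$, and an index $a\in\{1,2,3\}$ is read modulo 3.

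## II. Finite-State Channels and Unary Grammars

### A. Channel models

A *state graph* is a finite, strongly connected directed graph with labelled edges. The edges leaving any one state have distinct labels and distinct endpoints. A *noise word* is the label sequence of a walk starting anywhere.

**Definition 1 (Channels [1]).** In a *finite-state erasure channel* the labels are 0 and 1, and the input symbol is erased when the label is 1. Its *maximal ratio* $\tau$ is the largest fraction of ones on a cycle. In a *finite-state additive noise channel* the labels lie in $\mathbb Z_q$ and are added to the input. Its *topological entropy* $h_{ch}$ is the logarithm of the Perron eigenvalue of the graph.

A block code is *zero-error* if distinct codewords never yield the same output, whatever the initial states and noise words. The capacity $C_0$ is the supremum of the rates of such codes, and $C_{0f}$ is its counterpart with noiseless output feedback. Concatenations of zero-error codes are zero-error. For an erasure channel over $\mathbb F_q$, a code is zero-error exactly when no difference of distinct codewords is supported within a noise word.

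We use the following results.

- For erasure channels, $C_0\le C_{0f}=1-\tau$ [1, Thm. 3].
- For additive noise channels, $1-2h_{ch}\le C_0\le 1-h_{ch}$ [1]. Moreover, $C_{0f}$ is either $0$ or $1-h_{ch}$ [5, Thm. 2].
- Consider a scalar linear plant with pole $\alpha>1$, measured state and bounded disturbances, under assumptions A1–A5 of [1]. Over a channel with $C_0>0$, uniformly bounded estimation error requires $C_0\ge\log\alpha$ and is achievable if $C_0>\log\alpha$ [1, Thm. 2].

### B. Unary conjunctive grammars

**Definition 2 (Grammar).** A *grammar* has finitely many variables, a start variable $S$, and finitely many rules. It defines the least sets $L_X$ of positive integers, one for each variable $X$, that satisfy the rules. There are three kinds of rule:

- $X\leftarrow1$ requires $1\in L_X$;
- $W\leftarrow X+Y$ requires $d+d'\in L_W$ whenever $d\in L_X$ and $d'\in L_Y$;
- $W\leftarrow X\cap Y$ requires $L_X\cap L_Y\subseteq L_W$.

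It is undecidable whether a conjunctive grammar over a one-letter alphabet generates the empty language [12]. Such a grammar can be put effectively into binary normal form [13], which also reveals whether it generates the empty word. Splitting the normal-form rules with new variables gives the form above. Hence **it is undecidable whether $L_S=\emptyset$**.

By adding a new start variable $S'$ with the rule $S'\leftarrow S\cap S$, we may assume that there is no rule $S\leftarrow1$.

A *literal* $\ell$ is a variable $X$ or its negation $\bar X$. For $d\ge0$, let $[X]_d$ be 1 if $d\in L_X$ and 0 otherwise, and let $[\bar X]_d=1-[X]_d$.

## III. State Estimation over Finite-State Erasure Channels

Our main result is the following.

**Theorem 1.** Fix a prime power $q$. From a grammar one can compute a $q$-ary finite-state erasure channel with $\tau=1/2$, $C_0>0$ and an error-free self-loop, such that
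$$C_0=1/2\iff L_S=\emptyset .$$
In particular, it is undecidable whether $C_0=C_{0f}$ for such channels.

**Corollary 1.** Fix a prime power $q$. No algorithm decides, given a $q$-ary finite-state erasure channel with $\tau=1/2$, whether every scalar plant with pole $1<\alpha<\sqrt q$ can be estimated over it with uniformly bounded error.

*Proof.* For the channels of Theorem 1, this property is equivalent to $C_0=1/2$ by [1, Thm. 2]. ∎

**Corollary 2.** Fix a prime power $q$. There is no computable function $F$ with positive integer values such that, for every $q$-ary erasure channel with $k$ states, $C_{0f}-C_0$ is either zero or at least $1/F(k)$.

*Proof.* Suppose there is. For the channel of Theorem 1, search in parallel for an element of $L_S$ and for a zero-error code of rate above $1/2-1/F(k)$. Exactly one search succeeds, which decides emptiness. ∎

To prove Theorem 1, we define the channel and then treat the two cases in turn.

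### A. The channel of a grammar

Represent each point of the projective plane over $\mathbb F_q$ by a fixed nonzero vector of $\mathbb F_q^3$, with $e_1,e_2,e_3$ among the representatives. Introduce one *constant type* for each point other than $e_1,e_2,e_3$. Introduce one *literal type* for each pair $(a,\ell)$, where $a\in\{1,2,3\}$ and $\ell$ is a literal. Number all the types $s=0,\dots,m-1$.

Time is divided into *frames* of length $12m$. Frame $j\ge0$ contains

- three *pivots* $r_a(j)=12mj+4(a-1)$, which are even times;
- a *probe* of each type $s$ at time $12mj+12s+11$, which is odd.

The probe of type $(a,\ell)$ in frame $j$ is written $c_a(\ell,j)$.

Consider a triple $I=\{r_1(i_1),r_2(i_2),r_3(i_3)\}$, and abbreviate its elements to $r_1,r_2,r_3$. A time is *eligible* for $I$ if it belongs to $I$ or is a probe in a frame $j\ge\max(i_1,i_2,i_3)$. We attach a vector to each eligible time:

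- the pivot $r_a$ has the vector $e_a$;
- a constant probe has the vector of its point;
- the probe $c_a(\ell,j)$ has the vector $e_{a-1}-\beta e_a$, where $\beta\in\{0,1\}$ is a parameter.

**Definition 3 (Tests).** A *test* is a pair $(I,J)$, where $J$ consists of three times eligible for $I$ and one of the following holds.

- **(T1)** $J$ contains at most one literal probe, and its three vectors are linearly independent for both values of $\beta$.
- **(T2)** $J=\{r_{a+1},\,c_a(X,j),\,c_a(\bar X,j)\}$.
- **(T3)** $J=\{r_{a-1},r_{a+1},c\}$, where either $c=c_a(X,i_a+1)$ for a rule $X\leftarrow1$, or $c=c_a(\bar S,j)$.
- **(T4)** $J=\{c_{a+1}(X,j),\,c_{a+2}(Y,k),\,c_a(\bar W,k)\}$, where either $W\leftarrow X+Y$ is a rule and $i_a=i_{a+1}<j=i_{a+2}<k$, or $W\leftarrow X\cap Y$ is a rule and $i_1=i_2=i_3<j=k$.

This definition uses the rules, but not the sets $L_X$.

For $u\ge0$, put $N=12m(u+1)+2$ and let $R$ be the set of even times in $[0,N)$. Each test within frames $0,\dots,u$ defines a binary *test word* of length $N$, namely
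$$(R\setminus I)\cup J. \tag{1}$$
It has exactly $N/2$ ones and ends in 0. Let $\mathcal B_u$ be the set of these words, and let $\mathcal T=\bigcup_u\mathcal B_u$.

Thus a test word erases every second symbol, except that up to three erasures are postponed from pivots to probes.

**Lemma 1.** One can compute a state graph whose noise words are the words obtained from factors of words in $(\{0\}\cup\mathcal T)^*$ by changing some ones to zeros. It has an error-free self-loop, $\tau=1/2$ and $C_0>0$.

*Proof.* See Appendix A. ∎

### B. Attaining the bound

**Proposition 1.** If $L_S=\emptyset$, then for each $n$ there is a linear map $\sigma_n$ on $\mathbb F_q^n$, with $n/2+O(\log n)$ output symbols, whose kernel is a zero-error code for the channel of Lemma 1.

*Proof.* See Appendix B. ∎

### C. Falling short of the bound

The next lemma is a form of the Lovász bound [14], which for erasure patterns reduces to a linear program of Delsarte's kind [15]. We state it in the form needed here.

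**Lemma 2.** Let $\mathcal B$ be a nonempty family of $e$-element subsets of $[0,N)$. At least one of the following holds.

**(a)** There is $\gamma<q^{N-e}$ such that, for every $\kappa\geq 1$, any code in $\mathbb F_q^{N\kappa}$ that corrects all concatenations of $\kappa$ erasure patterns from $\mathcal B$ has at most $\gamma^\kappa$ words.

**(b)** There are a finite set $\Omega$, strictly positive weights $\nu$ on it, and subsets $Z_t\subseteq\Omega$ for $t\in[0,N)$, such that
$$\nu\Big(\bigcap_{t\in K}Z_t\Big)=\frac{q^{e-|K|}-1}{q-1} \tag{2}$$
whenever $K$ is contained in a member of $\mathcal B$.

*Proof.* See Appendix C. ∎

**Proposition 2.** If $u\in L_S$, then (b) fails for $\mathcal B=\mathcal B_u$ and $e=N/2$.

*Proof.* See Appendix D. ∎

*Proof of Theorem 1.* Take the channel of Lemma 1. If $L_S=\emptyset$, Proposition 1 gives $C_0=1/2$. If $u\in L_S$, then (a) holds for $\mathcal B_u$. Given a zero-error code $\mathcal C$ of length $n$, concatenate $N$ copies and apply (a) with $\kappa=n$. This gives $|\mathcal C|^N\le\gamma^n$, so $C_0\le(\log\gamma)/N<1/2$. ∎

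**Remark 1.** It is also undecidable whether a graph has $C_0=1-\tau$ for all alphabet sizes at once. Take the graph built for $q=2$, and read its vectors as integer vectors with entries 0 and 1. If $L_S=\emptyset$, the test matrices in Appendix B have odd determinant. A $3\times3$ matrix of zeros and ones has determinant at most 2 in absolute value, so these determinants are $\pm1$. The argument of Appendix B therefore works over every prime field, and products of codes cover all other alphabet sizes. If $L_S\neq\emptyset$, equality fails at $q=2$.

## IV. State Estimation over Finite-State Additive Noise Channels

We say that the noise is of *finite type* if, for some $w$, a two-sided sequence is generated by the graph exactly when all its windows of length $w$ are noise words.

**Theorem 2.** Fix an integer $q\ge2$. From a grammar one can compute a $q$-ary finite-state additive noise channel, with noise of finite type and $h_{ch}<1/2$, such that
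$$C_0=1-h_{ch}\iff L_S=\emptyset .$$
In particular, it is undecidable whether $C_0=C_{0f}$ for such channels.

*Proof.* See Appendix E. ∎

**Remark 2.** The bound $1-h_{ch}$ is the sphere-packing bound for the set of noise words. Theorem 2 therefore says that the existence of codes meeting this bound asymptotically in rate is undecidable. As in Corollary 1, it is also undecidable whether every scalar plant with $0<\log\alpha<1-h_{ch}$ can be estimated with uniformly bounded error.

## V. Conclusion

The zero-error feedback capacities of finite-state erasure and additive noise channels have simple formulas. Whether the same rates can be reached without feedback is undecidable, for each prime-power alphabet in the first model and for each alphabet in the second.

Our erasure channels remember postponed erasures for arbitrarily long times, and the proof does not cover erasure constraints of finite type. It also leaves open the case of a fixed erasure alphabet whose size is not a prime power, and whether one can decide if some alphabet size attains $1-\tau$.

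## Appendix A: Proof of Lemma 1

A test meets at most six frames. Whether a pair $(I,J)$ is a test depends only on which times are used within those frames, on the order of the frames, and on which of them are adjacent. Put $O=(10)^{6m}$. Then $\mathcal T$ is a computable finite union of languages
$$O^*F_1G_1F_2\cdots G_{k-1}F_k\,O^*\,10,\qquad k\le6,$$
where each $F_i$ is a fixed word of length $12m$ and each $G_i$ is either the empty word or $OO^*$.

Hence we can compute a strongly connected, possibly nondeterministic, labelled graph $\mathcal A$ with a root, whose closed walks at the root spell exactly $\mathcal T^*$. Each test word has equally many zeros and ones, and differs from the alternating word in at most six places. Therefore
$$\text{every walk of length } n \text{ in }\mathcal A\text{ carries } n/2+O(1)\text{ ones.} \tag{3}$$

Add a loop labelled 0 at the root, and a parallel edge labelled 0 next to each edge labelled 1. The resulting graph generates the required words. Apply the subset construction, starting from the set of all states and keeping the nonempty reachable subsets. The full set has a loop labelled 0. A long run of zeros leads from any nonempty subset to the full set, so the new graph is strongly connected. Recording the last label in the state makes the endpoints of outgoing edges distinct, and preserves these properties.

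A noise word of length $n$ has at most $n/2+O(1)$ ones, so $\tau\le1/2$. Since $J=I$ is a test, arbitrarily long alternating words are noise words, so $\tau=1/2$. Finally, a sufficiently long repetition code is zero-error, so $C_0>0$. ∎

## Appendix B: Proof of Proposition 1

*1) Test matrices.* Give the probe $c_a(\ell,j)$ the parameter $\beta=[\ell]_{j-i_a}$. We claim that the three vectors of every test are then independent.

For (T1) this holds by definition. For (T2) the vectors are $e_{a+1}$, $e_{a-1}$ and $e_{a-1}-e_a$. For (T3) we have $\beta=1$, by the rule $X\leftarrow1$ or because $L_S=\emptyset$. For (T4) the vectors are $e_{a-1}-\beta_ae_a$ for $a=1,2,3$, and their determinant is $1-\beta_1\beta_2\beta_3$. The product is 1 only if both premises of the rule hold and its conclusion fails, which is impossible.

*2) A convolutional code.* The distance from $r_a(i)$ to the probe of type $s$ in frame $i+\delta$ is
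$$d=12(m\delta+s)+15-4a .$$
This is a bijection between the triples $(a,s,\delta)$ with $\delta\ge0$ and the positive integers $d\equiv3\pmod4$. Let $g(d)$ be the $a$-th coordinate of the vector of type $s$, taking $\beta=[\ell]_\delta$ if the type has a literal $\ell$. Then, for any $I$ and any eligible probe $t$, the vector of $t$ from step 1 is
$$\big(g(t-r_1),\,g(t-r_2),\,g(t-r_3)\big). \tag{4}$$

We construct formal Laurent series with only odd powers,
$$g_0=z+\sum_{d\ge3}g_0(d)z^d,\qquad g_1=z^{-1}+\sum_{d\ge1}g_1(d)z^d,$$
such that $g_0g_1=1$ and $g_0(d)=g_1(d)=g(d)$ for all positive $d\equiv3\pmod4$.

For odd $d\ge1$, the vanishing of the coefficient of $z^{d+1}$ in $g_0g_1$ determines $g_1(d)+g_0(d+2)$ from earlier coefficients. Exactly one of $d$ and $d+2$ is congruent to 3 modulo 4. We give that coefficient its prescribed value and solve for the other.

Extend $x\in\mathbb F_q^n$ by zeros outside $[0,n)$, and let the series act through the shift $(zx)_t=x_{t+1}$. Impose the $\lceil n/2\rceil$ checks $((1+g_0)x)_t=0$ for even $t\in[0,n)$. They hold automatically for even $t\ge n$. Applying $g_1$ gives $((g_1+1)x)_t=0$ for odd $t\ge1$. Thus every codeword satisfies
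$$x_t+\sum_{d\text{ odd},\ d\ge-1}g_{t\bmod2}(d)\,x_{t+d}=0\qquad(t\ge0), \tag{5}$$
where $g_0(-1)=0$. In particular, a codeword is determined by its symbols at the times of either parity.

*3) Few codewords can be erased entirely.* Suppose a nonzero codeword $x$ is supported within a noise word. Then its support is covered by a concatenation of segments from $\{0\}\cup\mathcal T$, which may extend beyond $[0,n)$. Consider the last segment on which $x$ is nonzero. It is a test word, starting at some time $t_0$. Translate its sets $I,J,R$ by $t_0$.

Suppose $t_0\ge0$. We have $x_{t_0-1}=0$, because every segment ends in 0. Hence, among the times $t\ge t_0-1$ of parity opposite to $t_0$, the word $x$ can be nonzero only at the probes in $J$. It also vanishes on $I\setminus J$. By (4), the equations (5) at the three times of $I$ say that the vectors of $J$, with coefficients $x_t$, sum to zero. Step 1 gives $x_t=0$ for $t\in J$. The equations at the other times of $R$ now show that $x$ vanishes on the whole segment, a contradiction.

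Therefore $t_0<0$, and $x$ is supported within this one segment. In one of the two parity classes it has at most three nonzero symbols. By step 2, there are at most $2(nq)^3$ such codewords.

A given nonzero word satisfies $k$ uniformly random linear checks with probability $q^{-k}$. So some set of $O(\log n)$ further checks excludes all these codewords. Together with the checks of step 2, they define $\sigma_n$. ∎

## Appendix C: Proof of Lemma 2

Maximize $\pi(0)$ over the probability distributions $\pi$ on $\mathbb F_q^N$ whose marginal on each $E\in\mathcal B$ is uniform. The uniform distribution is feasible, and the optimum is at most $q^{-e}$.

Suppose the optimum equals $q^{-e}$. Let $\Omega$ be the support of an optimal $\pi$ with the zero vector removed. Put $\nu=q^e\pi/(q-1)$ and $Z_t=\{y\in\Omega:y_t=0\}$. Uniformity of the marginals gives (2).

Otherwise, linear programming duality gives a real function $\varphi(y)=\sum_{E\in\mathcal B}\varphi_E(y_E)$ with
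$$\varphi\ge0,\qquad\varphi(0)\ge1,\qquad\mathbb E\varphi<q^{-e}.$$
Here $y_E$ is the restriction of $y$ to $E$, and expectations are over uniform $y$.

The function $\Phi=\varphi^{\otimes\kappa}$ is a sum of terms, each depending only on the coordinates in one concatenated pattern. Let $\mathcal C$ correct all these patterns, and let $\chi$ be a nontrivial additive character of $\mathbb F_q$. For distinct $x,x'\in\mathcal C$, the difference $x-x'$ has a nonzero coordinate outside each pattern. Hence $\mathbb E[\Phi(y)\chi((x-x')\cdot y)]=0$, and
$$|\mathcal C|\,(\mathbb E\varphi)^\kappa=\mathbb E\Big[\Phi(y)\Big|\sum_{x\in\mathcal C}\chi(x\cdot y)\Big|^2\Big]\ge q^{-N\kappa}|\mathcal C|^2 .$$
The inequality keeps only the term $y=0$. Thus (a) holds with $\gamma=q^N\mathbb E\varphi$. ∎

## Appendix D: Proof of Proposition 2

Suppose (b) holds. All frames below lie in $\{0,\dots,u\}$. For a triple $I$ and an eligible time $t$, put
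$$A_t=Z_t\cap\bigcap_{r\in R\setminus I}Z_r .$$
If $(I,J)$ is a test and $K\subseteq J$, then (1) and (2) give
$$\nu\Big(\bigcap_{t\in K}A_t\Big)=
\begin{cases}q+1,&|K|=1,\\ 1,&|K|=2,\\ 0,&|K|=3.\end{cases} \tag{6}$$
Sets of weight zero are empty.

*1) A projective plane.* Fix $I$. Identify $e_a$ with the pivot $r_a$, and each other point of the plane with its constant probe in frame $u$. By (T1), any three noncollinear points form a test.

Fix a point $\mathbf p$, and choose further points $\mathbf p_0,\dots,\mathbf p_q$, one on each line through $\mathbf p$. By (6), the sets $A_{\mathbf p}\cap A_{\mathbf p_l}$ are disjoint and have weight 1. They therefore partition $A_{\mathbf p}$, which has weight $q+1$. Replacing $\mathbf p_0$ by another point of its line, other than $\mathbf p$, leaves the remaining parts unchanged, and hence also leaves $A_{\mathbf p}\cap A_{\mathbf p_0}$ unchanged.

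It follows that $A_{\mathbf p}\cap A_{\mathbf p'}$ is the same for all pairs of distinct points on a line $\lambda$. Call this set $B_\lambda$. It has weight 1, and
$$A_{\mathbf p}\text{ is the disjoint union of the }B_\lambda\text{ with }\mathbf p\in\lambda. \tag{7}$$

Let $\lambda_a$ be the line through $e_{a-1}$ and $e_{a+1}$. Then $B_{\lambda_a}=\Omega_{a,i_a}$, where
$$\Omega_{a,i}=\bigcap_{r\in R\setminus\{r_a(i)\}}Z_r .$$
This set does not depend on the other two pivots of $I$. For $i\le j$, define
$$w_a(\ell,i,j)=1-\nu\big(\Omega_{a,i}\cap Z_{c_a(\ell,j)}\big)\in[0,1].$$
We will show that these numbers obey the rules of the grammar.

*2) Reading all three literals on one line.* Let $\lambda_*$ be the line of vectors whose coordinates sum to zero. We claim that, for every $I$ and every eligible $c=c_a(\ell,j)$,
$$\nu(B_{\lambda_*}\cap Z_c)=w_a(\ell,i_a,j). \tag{8}$$

The lines $\lambda_a$ and $\lambda_*$ meet at the point $\mathbf p$ spanned by $e_{a-1}-e_{a+1}$. The two possible vectors of $c$ are $e_{a-1}\in\lambda_a$ and $e_{a-1}-e_a\in\lambda_*$, and neither represents $\mathbf p$.

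Let $\lambda$ be any other line through $\mathbf p$, and let $\mathbf p'\ne\mathbf p$ lie on it. Neither vector of $c$ lies on $\lambda$, so $\{\mathbf p,\mathbf p',c\}$ is a test of kind (T1). Thus $B_\lambda\cap Z_c=\emptyset$. At least one such line exists, since $q+1\ge3$, so (6) also gives $\nu(A_{\mathbf p}\cap Z_c)=1$. By (7),
$$\nu(B_{\lambda_a}\cap Z_c)+\nu(B_{\lambda_*}\cap Z_c)=1,$$
which is (8).

*3) The remaining tests.* Take all three pivots in frame $i$. By (T2), no element of $\Omega_{a,i}$ lies in both $Z_{c_a(X,j)}$ and $Z_{c_a(\bar X,j)}$. Hence
$$w_a(X,i,j)+w_a(\bar X,i,j)\ge1. \tag{9}$$
By (T3),
$$w_a(X,i,i+1)=1\ \text{ for each rule }X\leftarrow1,\qquad w_a(\bar S,i,j)=1. \tag{10}$$

For a test of kind (T4), the three sets $B_{\lambda_*}\cap Z_c$ with $c\in J$ have no common element. They lie in a set of weight 1, so their weights sum to at most 2. By (8), a rule $W\leftarrow X+Y$ gives
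$$w_{a+1}(X,i,j)+w_{a+2}(Y,j,k)+w_a(\bar W,i,k)\le2\qquad(i<j<k), \tag{11}$$
and a rule $W\leftarrow X\cap Y$ gives
$$w_{a+1}(X,i,k)+w_{a+2}(Y,i,k)+w_a(\bar W,i,k)\le2\qquad(i<k). \tag{12}$$

*4) Following the derivation.* We show by induction on derivations that $d\in L_W$ implies $w_a(W,i,i+d)=1$ for all $a$ and all $0\le i\le u-d$.

For a rule $W\leftarrow1$ this is (10). For the other rules, the induction hypothesis makes the first two terms of (11) or (12) equal to 1. Therefore $w_a(\bar W,i,i+d)=0$, and (9) gives $w_a(W,i,i+d)=1$.

The derivation of $u\in L_S$ ends with one of these other rules. It therefore gives $w_a(\bar S,0,u)=0$, which contradicts (10). ∎

## Appendix E: Proof of Theorem 2

Assume first that $q$ is prime. Let $\mathcal A$ be the graph in (3).

*1) Tags.* We use partitions with full difference sets, a device that Greenfeld and Tao [16] used to combine tiling equations. Let $G=\mathbb F_q^f$. At each state of $\mathcal A$, partition $G$ into sets $G_\epsilon$, one for each outgoing edge $\epsilon$, such that $G_\epsilon-G_\epsilon=G$.

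Such partitions exist for large $f$. For each $y\neq0$ there are $|G|/q$ disjoint pairs with difference $y$. So a uniformly random partition into $d$ parts fails with probability at most $d|G|(1-d^{-2})^{|G|/q}$, which tends to zero. Suitable partitions can thus be found by search.

*2) The channel.* Give the states of $\mathcal A$ distinct names of a common length over $\mathbb F_q$. Traversing an edge $\epsilon$ emits the noise *packet*
$$0\,1^b\,0\ \ (\text{name of the current state})\ \ (\text{tag})\ \ (\text{payload}).$$
The tag is any element of $G_\epsilon$. The payload is one symbol, which is arbitrary if $\epsilon$ is labelled 1 and is zero otherwise. The integer $b$ exceeds the total length of the last three fields. Let $P$ be the packet length, and call everything before the tag the *header*.

The state and the tag determine the edge. So the prefix trees of the packets form a strongly connected graph with distinct outgoing labels. Recording the last symbol in the state gives a state graph.

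Any $2P$ consecutive noise symbols contain a whole packet. Its run of $b$ ones locates the packet boundaries, since no such run occurs elsewhere. Windows of length $3P$ check that consecutive packets are compatible, so the noise is of finite type.

From a given state of $\mathcal A$, each sequence of $n$ tags determines one walk. By (3), there are $q^{fn+n/2+O(1)}$ sequences of $n$ packets. Hence
$$h_{ch}=\frac{f+1/2}{P}<\frac12 .$$
In particular $C_0>0$, and so $C_{0f}=1-h_{ch}$.

*3) The case $u\in L_S$.* Take $N$ and $\gamma<q^{N/2}$ from Lemma 2 and Proposition 2. Consider a zero-error code of length $\kappa NP$, and noise that starts at the root at a packet boundary. Divide the code into at most $q^{(P-f-1)\kappa N}$ classes according to the symbols in the header positions.

Suppose two distinct words in one class have a payload difference, possibly zero, supported within a concatenation of $\kappa$ members of $\mathcal B_u$. Choose a walk spelling that concatenation. Two noise words along this walk have equal headers. They can have any tag differences, and any payload difference with that support. The two codewords are thus confusable, a contradiction.

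The payloads in a class are therefore distinct, and they form a code to which Lemma 2(a) applies. Each class has at most $\gamma^\kappa$ words. Concatenating codes as in the proof of Theorem 1 gives
$$C_0\le\frac{P-f-1+(\log\gamma)/N}{P}<1-h_{ch}.$$

*4) The case $L_S=\emptyset$.* The transmitter does not know the *phase* $\theta\in\{0,\dots,P-1\}$ at which packets start. In phase $\theta$, a block of length $(n+1)P$ consists of $n$ whole packets and $P$ other symbols. Let $\rho_\theta$ be the linear map on blocks that outputs

- those $P$ other symbols;
- the name field of the first whole packet;
- all $n$ tag fields;
- $\sigma_n$ applied to the $n$ payload fields.

It has $r=(f+1/2)n+O(\log n)$ output symbols.

This map is injective on noise blocks of phase $\theta$. Indeed, two such blocks with the same image have the same first state and the same tags, and so follow the same walk. Their payload difference is supported within the label of that walk, and it vanishes by Proposition 1.

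We combine the phases by a staggered construction, in the spirit of the compound zero-error codes of Gargano, Körner and Vaccaro [17]. Use $M^P$ blocks $x_{\mathbf k}$ indexed by $\mathbf k\in\{1,\dots,M\}^P$, and set $x_{\mathbf k}=0$ for all other indices. Let $\mathbf u_0,\dots,\mathbf u_{P-1}$ be the unit vectors of $\mathbb Z^P$. Impose the checks
$$\sum_{\theta=0}^{P-1}\rho_\theta(x_{\mathbf k-\mathbf u_\theta})=0\qquad\text{for all }\mathbf k\in\{1,\dots,M+1\}^P. \tag{13}$$
Transmit $2P$ zeros, followed by the blocks in any fixed order.

Suppose two codewords give the same output. Their noise words agree on the first $2P$ symbols, and so have the same phase $\theta$. The difference $x$ of the codewords satisfies (13), and each of its blocks is a difference of noise blocks of phase $\theta$.

If $x\ne0$, choose a nonzero block $x_{\mathbf k}$ whose index has the largest $\theta$-th coordinate. In the check at $\mathbf k+\mathbf u_\theta$, all other blocks have a larger $\theta$-th coordinate and therefore vanish. Thus $\rho_\theta(x_{\mathbf k})=0$, and injectivity gives $x_{\mathbf k}=0$, a contradiction.

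The code is therefore zero-error. It has at most $(M+1)^Pr$ checks on $M^P(n+1)P$ symbols. Letting $M$ and $n$ grow gives $C_0\ge1-h_{ch}$.

*5) General alphabets.* For arbitrary $q\ge2$, let $p$ be a prime divisor of $q$. Construct the $p$-ary channel, and multiply its labels by $q/p$ to place them in $\mathbb Z_q$. The noise preserves each coset of $((q/p)\mathbb Z_q)^n$, and acts on it as the $p$-ary channel does. The largest zero-error code of length $n$ is therefore exactly $(q/p)^n$ times as large as before. Both $1-C_0$ and $h_{ch}$ are multiplied by $\log_q p$, which preserves the equivalence. ∎
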